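# Strategy Classes That Guarantee a Local Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which restricted strategy classes guarantee a local restricted Nash equilibrium in every game against unrestricted opponents. The characterization covers every compact class that is semialgebraic or, more generally, definable in an o-minimal structure. Against one opponent, a class has the guarantee exactly when it contains a certain kind of contractible set, which we call a *trap*. Traps need not be convex: a cardioid is one, and so is a pair of tangent balls. Against two or more opponents, a class has the guarantee exactly when it contains a convex trap. For product distributions, and for mixtures of Gaussians with free means, we show that local equilibria fail to exist on an open set of bimatrix games.

## 1 Introduction

A player who represents her mixed strategy by a parametric model can seldom compute a best response, and will usually settle for a strategy that no small change improves. Kearns, Mansour, Ng & Singh (n.d.) call the resulting solution concept a *local restricted Nash equilibrium*. They show that compact convex classes always admit restricted equilibria, and they propose the local notion for classes where global optimization is out of reach. Which classes guarantee a local equilibrium, whatever the payoffs?

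We answer this question for one restricted player facing unrestricted opponents. A nonconvex class can have the guarantee, but only for special geometric reasons, and these stop working when a third player joins the game. Product distributions do not have it, which corrects Proposition 5 of Kearns et al.

Earlier work treats global restricted equilibria (Bowling & Veloso 2004), optimality conditions for local equilibria (Ratliff, Burden & Sastry 2014), and particular games without equilibria (Jin, Netrapalli & Jordan 2020; Farnia & Ozdaglar 2020). The closest results we know are topological. On a compact epi-Lipschitz set of nonzero Euler characteristic, every upper semicontinuous map with nonempty compact convex values meets Clarke's normal cone somewhere (Cornet & Czarnecki 2000, 2001; see also Ben-El-Mechaiekh & Kryszewski 1997). The points so obtained are only stationary, and may be saddles or minima of the player's payoff. We require local maxima, and we allow cusps, pinch points and pieces of different dimensions.

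## 2 Definitions

Player 1 has $d$ actions and a nonempty compact class $\Pi\subset\mathbb R^d$ of mixed strategies. Each opponent has a compact metric space of actions and may use any distribution on it. Payoffs are continuous. Once the opponents' strategies are fixed, Player 1's payoff from $x\in\Pi$ is $v\cdot x$ for some *payoff vector* $v$. Define the convex cone
$$N(x)=\{v : v\cdot(y-x)\le 0 \text{ for all } y \text{ in some neighborhood of } x \text{ in } \Pi\}.$$

**Definition.** A strategy profile is a *local equilibrium* if every opponent plays a best response and $v\in N(x)$. The class $\Pi$ is *safe* if every two-player game has a local equilibrium.

For unrestricted players, local and global best responses coincide. Kearns et al. measure locality in a parameter space. Our local equilibria are local for every continuous parametrization, and the two notions agree when the parametrization is an open map onto $\Pi$. Section 9 treats a parametrization that is not assumed open.

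We assume throughout that $\Pi$ is *tame*, meaning definable in a fixed o-minimal expansion of the real field. This includes sets described by polynomials and exponentials, and analytic images of polytopes. We use the standard properties of tame sets (van den Dries 1998): finitely many components, curve selection, triangulation, local conic structure, continuous tame extension from closed sets, the fiber dimension formula, and $\dim(\overline S\setminus S)<\dim S$.

We also use stratifications (van den Dries & Miller 1996). A compact tame set has a finite $C^2$ *Whitney stratification* compatible with any finitely many tame subsets. In it, a limit of normal vectors to strata is normal to the stratum of the limit point. If the set is the image of a compact tame set under a continuous tame map, both sets can be stratified so that strata map submersively onto strata.

The tangent cone $T_C(x)$ consists of the limits of $t_j(x_j-x)$ with $t_j\geq0$ and $x_j\to x$ in $C$. The polar of a cone $T$ is $T^\circ=\{v: v\cdot u\le 0\text{ for all }u\in T\}$. Let $L(x)$ be the span of the vectors $y-x$, for $y$ in a sufficiently small neighborhood of $x$ in $\Pi$. Then
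$$N(x)\cap -N(x)=L(x)^\perp .$$

## 3 Existence of Local Equilibria

We first show that product distributions are not safe, using a familiar kind of team game (von Stengel & Koller 1997). Player 1 tosses two independent coins with biases $s,t$. Player 2 tosses one with bias $q$, and pays her $1$ if all three agree. Her payoff is
$$qst+(1-q)(1-s)(1-t).$$
This is strictly convex in the direction $(1,1)$, so it has no interior local maximum. On the edge $s=1$ it equals $qt$. If $q>0$, only $t=1$ can be a local maximum there. If $q=0$, no point of the edge is one, since there are positive values nearby. By symmetry, the only candidates are $(1,1)$ with $q>0$ and $(0,0)$ with $q<1$. Player 2's unique best responses to these are $q=0$ and $q=1$, so there is no local equilibrium.

The argument for Proposition 5 of Kearns et al. gives optimality in each factor separately. Their definition also permits small simultaneous changes of both factors.

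**Definition.** A nonempty compact tame set $C\subseteq\Pi$ is a *trap* if

1. $C$ is contractible and is the closure of its interior in its affine hull;
2. all but finitely many points of $C$ have a convex neighborhood in $C$;
3. for every $x\in C$, the cone $T_C(x)$ is convex and $T_C(x)^\circ=N(x)$.

The last equality says that first-order optimality in $C$ implies local optimality in $\Pi$.

**Theorem 1.** *A compact tame strategy class is safe if and only if it contains a trap.*

The two directions are Propositions 7 and 11. Both begin by replacing the opponent with a correspondence, through the usual quadratic scoring rule. A *field* is an upper semicontinuous map $F$ from $\Pi$ to nonempty compact convex subsets of $\mathbb R^d$. It is *good* at $x$ if $F(x)\cap N(x)=\emptyset$. We use the same word for single-valued maps.

**Lemma 2.** *$\Pi$ is safe if and only if no field is good everywhere.*

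**Proof.** In any game, the payoff vectors induced by best responses to $x$ form a field, which fails to be good exactly at local equilibria. Conversely, given $F$, let Player 2's actions be the points $(y,v)$ of its graph. Let the players' expected payoffs be $v\cdot x$ and $2y\cdot x-|y|^2$, which are affine in $x$. The best responses to $x$ are the distributions on $\{x\}\times F(x)$, so the field of this game is $F$. □

## 4 Examples of Safe Classes

Any convex connected component of $\Pi$ is a trap. Here are two nonconvex examples, each to be placed in a simplex by an affine embedding.

The first is the cardioid $\{z+z^2/2: z\in\mathbb C,\ |z|\le1\}$. It is a topological disc whose boundary has positive curvature except at one inward cusp. At the cusp, the tangent cone is the whole plane, and only constant payoffs are locally maximized. So the cardioid is a trap.

The second is the union of two externally tangent balls in $\mathbb R^k$. At the contact point the tangent cone is $\mathbb R^k$, and elsewhere the set is locally convex. Longer chains of tangent balls are traps as well.

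No such example can be assembled from *mixture classes*, that is, convex hulls of finitely many strategies.

**Corollary 3.** *A finite union of mixture classes is safe if and only if one of its connected components is convex.*

**Proof.** Let $C$ be a trap and $x\in C$. Near $x$, the class agrees with $x+T_\Pi(x)$, so $N(x)=T_\Pi(x)^\circ$. Condition 3 then gives $T_\Pi(x)=T_C(x)$, and $\Pi$ is convex near $x$. If $y\in\Pi$ is near $x$ and $z$ is a nearest point of $C$, then $y-z\in T_C(z)\cap T_C(z)^\circ$, so $y=z$. Thus $C$ is a locally convex component of $\Pi$. Closed, connected, locally convex sets are convex by the Tietze–Nakajima theorem (Valentine 1964). The converse follows from Theorem 1. □

## 5 Flat Pieces of a Strategy Class

Call $x$ *flat* if $\Pi$ contains a neighborhood of $x$ in $x+L(x)$. A *plate* is a connected component of the set of flat points. There are finitely many plates. A plate $M$ is open both in $\Pi$ and in its affine hull. We write $L_M$ for the direction space of that hull, $k$ for its dimension, and $\partial M=\overline M\setminus M$. Points of $\partial M$ are not flat.

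The plate is *tight* if $L(p)=L_M$ for all $p\in\overline M$, and *loose* otherwise. If $M$ is tight and $k\le1$, then $\overline M$ is a point or segment forming a component of $\Pi$, and hence a convex trap.

Let $M$ be tight with $k\ge2$. A *wall point* is a point $y\in\partial M$ near which $\Pi$ is a $k$-dimensional $C^2$ manifold with boundary. It has an outer unit normal $\nu(y)\in L_M$, and
$$N(y)\subseteq L_M^\perp+\mathbb R_{\ge0}\,\nu(y).$$
By stratification, the rest of $\partial M$ has dimension at most $k-2$. Wall points are dense in $\partial M$. Indeed, a set of dimension at most $k-2$ cannot disconnect a ball, so a boundary point with no wall points nearby would be flat.

A *limit normal* at $p\in\partial M$ is a limit of $\nu(y_j)$ with $y_j\to p$. It is an *exit* if it lies outside $N(p)$. We call $M$ *rigid* if it has exits at only finitely many points. Rigid plates are by definition tight and of dimension at least two.

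Part (a) of the next lemma adapts Tietze's local support theorem (Valentine 1964).

**Lemma 4.** *Let $M$ be rigid.*

*(a) If $k\ge3$, or if $M$ has no exits, then $\overline M$ is convex.*

*(b) If $\overline M$ is convex and $p\in\partial M$, the limit normals at $p$ generate the convex cone $T_{\overline M}(p)^\circ\cap L_M$.*

*(c) The closures of two distinct rigid plates meet in a finite set.*

**Proof.** (a) Let $\Sigma$ be the finite set of points with exits. Suppose that $a,b,c$ are not collinear, their plane misses $\Sigma$, and $[a,b]\cup[b,c]\subset M$. We claim that $[a,c]\subset M$.

Prolong the two segments slightly within $M$ to $[a',b]$ and $[b,c']$. Let $h$ be affine on the plane, zero at $a',c'$ and positive at $b$. Let $K$ be the triangle $a'bc'$ minus $M$. If the claim fails, $h$ is positive somewhere on the compact set $K$. For small $\epsilon>0$, a maximizer $q$ of $h+\epsilon|\cdot|^2$ on $K$ is then interior to the triangle. Choose a nonzero direction $\tau$ in the plane orthogonal to the gradient at $q$. Strict convexity gives $q\pm t\tau\in M$ for small $t>0$. So $q\in\partial M\setminus\Sigma$, and it has a limit normal $n\in N(q)$. Since $M$ is open in its hull, $n\cdot(x-q)<0$ for all $x\in M$ near $q$. This cannot hold for both $q\pm t\tau$, which proves the claim.

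Now join any two points of $M$ by a polygonal path $a=x_0,x_1,\dots,x_m$ in $M$. Under either hypothesis, an arbitrarily small perturbation of $x_1,\dots,x_m$ makes each triple $a,x_j,x_{j+1}$ with $j\geq1$ span a plane missing $\Sigma$. By induction $[a,x_m]\subset M$. Taking limits proves (a).

(b) Put $T=T_{\overline M}(p)$ and choose $w$ in its interior in $L_M$. The limit normals form a compact subset of $T^\circ$ on which $w\cdot n<0$, so they generate a closed cone. It suffices to find, for each $u\in L_M\setminus T$, a limit normal with $u\cdot n>0$.

Choose $\epsilon>0$ with $u'=u+\epsilon w\notin T$. For generic $x\in M$, the ray from $x$ in direction $u'$ leaves $\overline M$ at a wall point $y$, where $\nu(y)\cdot u'\ge0$. As $x\to p$ we have $y\to p$, since $u'\notin T$. A resulting limit normal satisfies $u\cdot n\ge-\epsilon\, w\cdot n>0$.

(c) Two tight plates with a common boundary point $p$ have the same affine hull, and $p$ is not a wall point. This settles $k=2$. If $k\ge3$, separate the two convex closures by a hyperplane with normal $n\in L(p)\setminus\{0\}$. If neither plate had an exit at $p$, part (b) would give $\pm n\in N(p)$, which is impossible. □

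Fix a finite set $P$ of nonflat points, called *vertices*, containing:

- all points where a rigid plate has an exit;
- all points shared by the closures of two rigid plates;
- for each planar ($k=2$) rigid plate, all non-wall boundary points and at least one point of each boundary component.

A rigid plate $M$ has *corners* at its vertices. If $k\ge3$, there is one corner $c$ at each $p\in P\cap\overline M$. We put $T_c=T_{\overline M}(p)$ and let $O_c$ be its interior in $L_M$.

If $k=2$, the vertices divide $\partial M$ into wall arcs. These have curvature $\kappa\geq0$, since $\nu\in N$ along them. The corners at $p$ are the curvilinear sectors that make up $M$ near $p$. Each has an angle $\beta_c\le2\pi$, an open sector of directions $O_c$, and a tangent cone $T_c=\overline{O_c}$. We have $\beta_c>0$, since otherwise the sector's width would be a positive concave function with value and derivative zero at $p$. The corner is *reflex* if $\beta_c>\pi$.

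Removing small discs of radius $r$ about the vertices of a planar plate leaves a compact connected surface $M_r\subset\overline M$, homotopy equivalent to $M$. Its boundary consists of wall arcs and one circular *cut* for each corner. Letting $r\to0$ in the Gauss–Bonnet formula gives
$$\int\kappa+\sum_c(\pi-\beta_c)=2\pi\chi(M).\tag{1}$$

In every dimension, distinct corners at one vertex satisfy $O_c\cap T_{c'}=\emptyset$.

A *cluster* is a component $C$ of the union of the closures of the rigid plates. Its plates share an affine hull. Its *incidence graph* $\Gamma$ has a node for each plate and each vertex of $C$, and an edge for each corner. Parallel edges count as a cycle.

**Lemma 5.** *A cluster $C$ is a trap if and only if the following hold.*

*(A) Every plate of $C$ is simply connected.*

*(B) $\Gamma$ is a tree.*

*(C) At every vertex $p\in C$, the cone $T_C(p)$ is convex and has polar $N(p)$.*

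**Proof.** Away from the vertices, $C$ is locally convex and satisfies condition 3. This follows from Lemma 4 when $k\ge3$, and from the description of the walls when $k=2$. Up to homotopy, $C$ is obtained from $\Gamma$ by replacing each plate node with that plate. Each plate is convex or planar, so $C$ is contractible exactly when (A) and (B) hold. □

For planar plates we need a boundary index formula in the style of Morse (1929). Orient the boundary with $M$ on the left. At a corner, measure angles so that $O_c=(0,\beta)$. At the ends of the cut on the outgoing and incoming walls, $\nu$ has respective angles
$$\nu_0=-\pi/2+o(1),\qquad \nu_1=\beta+\pi/2+o(1)\qquad(r\to0).$$
Let $f:\partial M_r\to L_M\setminus\{0\}$ be continuous and never a positive multiple of $\nu$ on the walls. Along the cut, choose the continuous angle $\theta$ of $f$ that lies in $(\nu_0,\nu_0+2\pi)$ at the outgoing end. The *index* $i_c$ is the integer with $\theta-2\pi i_c\in(\nu_1-2\pi,\nu_1)$ at the incoming end.

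**Lemma 6.** *For small $r$, every such $f$ has total winding number $\chi(M)-\sum_c i_c$ along $\partial M_r$.*

**Proof.** On the walls, let $\psi\in(0,2\pi)$ be the angle from $\nu$ to $f$. The total turning of $f$ is that of $\nu$ along the walls, plus a term
$$\psi^{\rm in}-\psi^{\rm out}+\theta^{\rm out}-\theta^{\rm in}=2\pi+\nu_0-\nu_1-2\pi i_c=\pi-\beta_c-2\pi i_c+o(1)$$
for each corner. Apply (1) and use the integrality of the winding number. □

## 6 Equilibria in Traps

**Proposition 7.** *A class containing a trap is safe.*

**Proof.** Let $C$ be a trap. The cone $N(x)$ computed for $C$ lies between the one computed for $\Pi$ and $T_C(x)^\circ$, so all three agree. We may therefore assume $\Pi=C$. Suppose that $F$ is good everywhere. After projecting, we may assume that its values lie in the direction space of $C$.

For any nonempty compact convex $K\subseteq C$, Kakutani's theorem applied to $(x,v)\mapsto(\arg\max_{y\in K}v\cdot y)\times F(x)$ gives
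$$F(x)\cap T_K(x)^\circ\ne\emptyset\quad\text{for some }x\in K.\tag{2}$$
So $C$ is not convex, and its dimension $k$ is at least $2$. Its plates are tight by condition 1. They are rigid by condition 2, since there are no exits at points of local convexity. Thus $C$ is a cluster satisfying (A)–(C).

Call a corner $c$ at $p$ *stalled* if no $u\in O_c$ has $u\cdot v>0$ for all $v\in F(p)$. We claim that every plate $M$ has a stalled corner. For $k\ge3$, apply (2) to $\overline M$. The resulting point must be a vertex because $F$ is good, and its corner is stalled.

For $k=2$, suppose that every corner has a direction $u_c\in O_c$ that is positive on $F(p)$. For small $r$, it is also positive on $F$ along the cut. Consider the pairs $(x,v)$ with $x\in M_r$ for which

- $v=0$, or
- $x$ is on a wall and $v\in\mathbb R_{\geq0}\,\nu(x)$, or
- $x$ is on the cut of a corner $c$ and $u_c\cdot v\le0$.

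They form a closed set disjoint from the graph of $F$. Every neighborhood of the graph of a field on a compact set contains the graph of a continuous function (Cellina 1969). So some continuous $f$ on $M_r$ avoids these pairs. It has no zeros, and so its total winding number is $0$.

Let $\omega\in(0,\beta_c)$ be the angle of $u_c$. On the cut, $\theta$ stays within $\pi/2$ of $\omega+2\pi m$ for some integer $m$. At the outgoing end $\theta<3\pi/2+o(1)$, which forces $m\le0$ for small $r$. Hence $\theta<\omega+\pi/2<\nu_1$, and $i_c\le0$. Since $\chi(M)=1$, Lemma 6 makes the winding number positive. This contradiction proves the claim.

If every vertex had a corner that is not stalled, $\Gamma$ would have at least as many edges as nodes. As $\Gamma$ is a tree, all corners at some vertex $p$ are stalled. But the compact convex set $F(p)$ misses $T_C(p)^\circ$, and $T_C(p)$ is closed and convex. Separation gives $u\in T_C(p)$ that is positive on $F(p)$. This $u$ lies in some $T_c$ and can be perturbed into $O_c$, so $c$ is not stalled, a contradiction. □

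## 7 Games without Local Equilibria

We build a good field in two stages. The first gives a map that is good except at finitely many flat points. The second removes those points through the boundaries of their plates. We state the first stage in a form that will also serve in Section 9.

**Lemma 8.** *Let $S\subseteq\Pi\times\mathbb R^d$ be tame. Fix a Whitney stratification of $\Pi$ such that each fiber $S_y$ lies in the normal space to the stratum at $y$. Call a stratum* slack *if at none of its points is $S_y$ dense in that normal space. Let values be prescribed on a set $P$ of zero-dimensional strata. Then they extend to a continuous tame $f:\Pi\to\mathbb R^d$ such that*
$$\{x\notin P:(x,f(x))\in\overline S\}$$
*is finite and misses every slack stratum.*

**Proof.** The normal bundle of each stratum has dimension $d$, and by the Whitney condition $\overline S$ lies in the union of these bundles. Hence $Z=\overline S\setminus S$ has dimension less than $d$.

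Suppose $f$ is defined on the strata of dimension less than $j$. Extend it to a continuous tame map $g$, and let $\rho$ be the distance to those strata ($\rho=1$ if there are none). Let $Y\not\subseteq P$ be a $j$-dimensional stratum. The set $Y_0$ of its points with $\dim Z_y=d-j$ has dimension less than $j$.

The pairs $(y,a)\in Y\times\mathbb R^d$ for which $g(y)+\rho(y)a$ is normal to $Y$ form a set of dimension $d$. Those with $y\in Y_0$ form a set of smaller dimension. So for generic $a$, the map $f=g+\rho a$ is normal to $Y$ at finitely many points, none in $Y_0$.

If $Y$ is slack, choose at each such point $y$ a normal vector $w\notin S_y\cup Z_y$. Near $y$, add to $f$ the projection of $w-f(y)$ on the normal spaces of $Y$, multiplied by a continuous tame bump function. This makes $f(y)=w$ and changes no tangential component. Induction on $j$ completes the proof. □

Take $S_x=N(x)$, with a stratification compatible with $P$ and with the set of flat points. If the convex cone $N(y)$ is dense in the normal space, it equals that space. Then $L(y)$ is the tangent space of the stratum, and $y$ is flat. We therefore obtain a continuous tame map $f_0$, with any prescribed values $v_p\in L(p)\setminus N(p)$ at the vertices, that is good except at finitely many flat points.

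**Lemma 9.** *Let $M$ be a plate and $p\in P\cap\partial M$. Suppose that either*

*(a) $M$ is loose and $n\in L(p)\cap L_M^\perp$, or*

*(b) $M$ is tight, $k\ge3$, and $n$ is a limit normal at $p$.*

*Let $\alpha:[0,1]\to L(p)$ be a polygonal path from $v_p$ to $n$. Then there is an open subset $E$ of $\Pi\setminus P$, consisting of $M$ and possibly some of its wall points, and a good map on $E$ of the form*
$$f=f_0-v_p+\alpha\circ\lambda+e.\tag{3}$$
*Here $e$ and $\lambda:E\to[0,1]$ are continuous, $e$ tends to $0$ at $\overline E\setminus E$, and $\lambda$ vanishes near every point of $\overline E\setminus E$ other than $p$.*

**Proof.** Let $U$ be a tame $j$-manifold with $p\in\overline U\setminus U$. A triangulation provides an open $j$-simplex in $U$ with $p$ as a vertex. Take a smaller closed $j$-simplex with vertex $p$ and all its other points in the open one, and delete $p$. We call the result a *horn* $D$. It is homeomorphic to a closed half-space, so it retracts onto its boundary. We use two standard operations.

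- *Moving.* In a connected manifold of dimension at least two, a compactly supported isotopy takes any finite list of distinct points to any other such list of the same length.
- *Clearing.* Suppose that $g:D\to\mathbb R^j$ has finitely many zeros, none on the boundary. Then there is a zero-free $g'$ with the same boundary values and with $|g'|=|g|$ outside a compact set. To define it, use the direction of $g$ at the retracted point, and make the length positive near the zeros.

Given $E$ and a horn $D\subset E$, put $\rho=\operatorname{dist}(\cdot,\Pi\setminus E)$ and
$$\lambda=\max\{0,\,1-2\operatorname{dist}(\cdot,D)/\rho\},\qquad f_1=f_0-v_p+\alpha\circ\lambda+\rho a,$$
with $a\in L_M$ generic. Then $f_1$ has the form (3) and tends to $n$ at $p$ along $D$. Only its $L_M$-component $g$ affects goodness on $E$. By the dimension count of Lemma 8, $g$ has finitely many zeros.

(a) Take $E=M$ and a horn in $M$. Along it, $g\to0$ at $p$. If $k\ge2$, move the zeros of $g$ into the interior of $D$ and clear them. If $k=1$, replace $g$ by a zero-free function with the same absolute value outside a compact set, and with the sign that $g$ has near the other endpoint. In both cases the change tends to zero at $\partial M$.

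(b) Curve selection gives wall points $\gamma(r)\notin P$, at distance $r$ from $p$, with $\nu(\gamma(r))\to n$. Let $U$ consist of the wall points $y\notin P$ near $p$ such that
$$|\nu(y)-n|<|\nu(\gamma(r))-n|+r,\qquad r=|y-p|.$$
Choose an open $(k-1)$-simplex $Y\subseteq U$ and a horn $D\subset Y$ as above, and let $E=M\cup Y$. On $Y$ we may assume $|\nu-n|<1$, and $\nu\to n$ at $p$. For generic $a$, the map $g$ has no zeros on $Y$ and is parallel to $\nu$ at only finitely many points of $Y$.

*Step 1: removing the zeros.* Choose a compact topological half-ball in $E$ with its flat face in $Y$. Move the zeros of $g$ into its interior. On the half-ball, compose $g$ with a retraction onto the round face. Now $g$ has no zeros. The set of points of $Y$ where it is parallel to $\nu$ is compact. By smooth approximation and Sard's theorem, a small compactly supported perturbation makes this set finite. This step changes $g$ only on a compact subset of $E$.

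*Step 2: repairing the wall.* Choose rotations $R_y$ of $L_M$ taking $\nu(y)$ to $n$, continuous in $y$ and tending to the identity at $p$. Put $\hat g(y)=R_yg(y)/|g(y)|$. Since $\dim Y\ge2$, we may move $\hat g^{-1}(n)$ into the interior of $D$ and $\hat g^{-1}(-n)$ out of $D$. On $D$, stereographic projection from $-n$ turns $\hat g$ into a map to $\mathbb R^{k-1}$ that tends to zero at $p$. Clear its zeros, and interpolate linearly between the old and new maps.

Undoing the projection, rotations and normalization gives a homotopy $g_t$ of zero-free maps on $Y$. It starts at $g$, and $g_1$ is nowhere a positive multiple of $\nu$. Moreover, $\sup_t|g_t-g|$ tends to zero at $\overline Y\setminus Y$.

*Step 3: extending the repair.* Take a collar $Y\times[0,1]$ of $Y$ in $E$ whose fiber over $y$ has diameter at most $\rho(y)/2$. Let $\sigma(y,s)=(y,\max\{0,2s-1\})$ on the collar, and let $\sigma$ be the identity elsewhere. Define the new $L_M$-component to be $g_{1-2s}(y)$ for $s\le1/2$, and $g\circ\sigma$ elsewhere. Take the orthogonal component from $f_1\circ\sigma$. The resulting $f$ is continuous and good. Both $f-f_1\circ\sigma$ and $\sigma(x)-x$ tend to zero at $\overline E\setminus E$. So (3) holds with $\lambda\circ\sigma$ in place of $\lambda$. □

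A tight planar plate that is not rigid is easier. It has an open wall arc $Y$, disjoint from $P$, on which $\nu\notin N$ and therefore $N=L_M^\perp$. The retraction of Step 1 makes $f_0$ good on $M\cup Y$, and changes it only on a compact subset of $M\cup Y$. Rigid planar plates are handled by the next lemma.

**Lemma 10.** *Let $M$ be a rigid planar plate. For each corner, choose angles $\theta_0,\theta_1$ and an integer $i_c$ with*
$$\theta_0\in[-\tfrac\pi2,\tfrac{3\pi}2],\qquad \theta_1-2\pi i_c\in[\beta_c-\tfrac{3\pi}2,\ \beta_c+\tfrac\pi2].\tag{4}$$
*If $\sum_c i_c=\chi(M)$, there is a good continuous unit vector field on $\overline M\setminus P$ whose angle in each corner is $(1-\lambda)\theta_0+\lambda\theta_1+o(1)$ at the vertex, for some continuous $\lambda$ with values in $[0,1]$.*

**Proof.** On each wall arc, choose a continuous angle $\psi\in(0,2\pi)$ from $\nu$ to the field. Its two end limits may be prescribed freely in $[0,2\pi]$, so (4) lets us obtain the limiting angles $\theta_0,\theta_1$. Inside each corner, interpolate the angle linearly along circles about the vertex. The indices are then the given $i_c$, and the total winding number on $\partial M_r$ is zero by Lemma 6. A circle-valued map of total degree zero on the boundary of a compact connected oriented surface extends over that surface. □

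Several plates may need the same vertex. It remains to make their demands compatible with the convexity of the field's value there.

**Proposition 11.** *A class containing no trap is not safe.*

**Proof.** Every tight plate has dimension at least two, and every cluster violates (A), (B) or (C). Include in $P$, for each loose plate $M$, a boundary point with $L(p)\ne L_M$.

*Cones at the vertices.* We will choose convex cones $H_p\subseteq L(p)\setminus N(p)$, which thus exclude the origin. Any such cone $H$, possibly empty, can be enlarged to one that contains exactly one of $\pm v$ for each nonzero $v\in L(p)$. To see this, note that the convex cone $(H\cup\{0\})-(N(p)\cap L(p))$ contains no line. Enlarge it to a maximal convex cone in $L(p)$ containing no line, and delete the origin. We always make this enlargement. Then $L(p)\setminus H_p$ is also a convex cone.

Let $p$ be a vertex of a cluster $C$, and let $u$ be a nonzero vector of $\operatorname{conv}T_C(p)$. To *aim* $p$ at $u$ is to require $H_p\supseteq\{v\in L(p):u\cdot v>0\}$. This is permitted because $N(p)\subseteq T_C(p)^\circ$. A corner $c$ at $p$ is *served* if $p$ is aimed at some $u\notin T_c$, or if $H_p$ meets $T_c^\circ$. For convex $T_c$, the first alternative implies the second. Aiming into $O_c$ serves every other corner at $p$.

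*Serving the plates.* In each incidence graph, choose root nodes as follows.

- If (A) fails, the roots are the plates that are not simply connected.
- Otherwise, if (B) fails, the roots are the nodes of one cycle. Orient the cycle, and aim each of its vertices into the outgoing corner. Every plate on the cycle then has a served corner.
- Otherwise the root is a vertex $p$ violating (C). If $T_C(p)$ is not convex, aim at a point of $\operatorname{conv}T_C(p)\setminus T_C(p)$. If it is convex, put a vector of $(T_C(p)^\circ\cap L(p))\setminus N(p)$ in $H_p$. Either choice serves every corner at $p$.

Breadth-first search from the roots gives every other node a parent edge. Aim each non-root vertex into its parent corner. The parent corner of every non-root plate is then served. Thus every simply connected rigid plate has a served corner.

In the first case we make one further choice. If a root plate has a reflex corner $c$ at $p$, take $c$ as the parent edge of $p$, and aim at a vector $u$ with $\pm u\in O_c$. No conflict arises, since a vertex has at most one reflex corner.

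Finally, each nonrigid tight plate of dimension at least three has exits at infinitely many points. Give it one such point $p$ not yet used, add $p$ to $P$, and put the exit in $H_p$. These new points lie on no rigid planar plate, since $\dim L(p)\geq3$.

*Building the field.* Choose $v_p\in H_p$ for all $p\in P$, and construct $f_0$. Lemma 9 applies, with $n\in H_p$ and $\alpha$ the segment from $v_p$ to $n$, to each of the following plates.

- For a loose plate, $L(p)\cap L_M^\perp$ contains a line at the chosen vertex, and so meets $H_p$.
- For a nonrigid tight plate with $k\ge3$, use its chosen exit.
- For a rigid plate with $k\ge3$, use a served corner. Some vector of $H_p$ is a nonnegative combination of limit normals by Lemma 4(b). Since $L(p)\setminus H_p$ is a convex cone, one of these normals lies in $H_p$.

Nonrigid tight planar plates were treated before Lemma 10. For rigid planar plates, we satisfy (4) with both directions $\theta_0,\theta_1$ in $H_p$ and with $|\theta_0-\theta_1|<\pi$. Below, $\epsilon>0$ is small.

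- *Index $0$ is available at every corner.* The two intervals in (4) overlap in a closed interval of length at least $\pi$. This contains two opposite directions, one of which is in $H_p$. Use it for both angles.
- *Index $1$ is available at a served corner.* If $H_p$ meets $T_c^\circ$, use a common direction $\theta_0=\theta_1\in[\beta_c+\pi/2,3\pi/2]$. Otherwise $p$ is aimed at an angle $\omega\in(\beta_c,2\pi)$. Take $\theta_0=\omega-\pi/2+\epsilon$ and $\theta_1=\omega+\pi/2-\epsilon$.
- *Index $-1$ is available at a reflex corner of a plate that is not simply connected.* Since $-u\in O_c$, the aim has an angle $\omega\in(-\pi,\beta_c-\pi)$. Take $\theta_0=\omega+\pi/2-\epsilon$ and $\theta_1=\omega-\pi/2+\epsilon$.

For a simply connected plate, use index $1$ once. Any other plate has $\chi(M)\le0$, and by (1) it has at least $-2\chi(M)$ reflex corners. Use index $-1$ at $-\chi(M)$ of them. Use index $0$ everywhere else, and apply Lemma 10.

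These modifications take place on disjoint open subsets of $\Pi\setminus P$ that cover all flat points. They combine with $f_0$ into a bounded continuous good map $f$ on $\Pi\setminus P$. Every limit value of $f$ at $p\in P$ lies on a segment, or on a circular arc shorter than $\pi$, with endpoints in $H_p$. It therefore lies in $H_p$.

Let $F(p)$ be the convex hull of the compact set of limit values at $p$, and let $F(x)=\{f(x)\}$ elsewhere. This field is good everywhere, so Lemma 2 applies. □

The proof tests only the clusters and the tight plates of dimension at most one, so only finitely many candidate traps need be examined. For example, three mutually tangent balls of equal radius are not safe, because their incidence graph has a cycle. The proof also shows that the cardioid has no analogue in higher dimensions.

**Corollary 12.** *Suppose that $\Pi$ is the closure of a connected open subset of an affine space of dimension at least three. Then $\Pi$ is safe if and only if it is convex.*

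**Proof.** There is just one plate. If $\Pi$ is safe, that plate must be rigid, and Lemma 4(a) applies. The converse follows from Theorem 1. □

## 8 Games with More Players

Proposition 7 relies on the convexity of the set of payoff vectors induced by one opponent's best responses. With two opponents that convexity is lost.

**Theorem 13.** *Fix a number of players that is at least three. Every game with that many players has a local equilibrium if and only if $\Pi$ contains a convex trap.*

**Proof.** Let $C$ be a convex trap. With Player 1 confined to $C$, all strategy sets are compact and convex, and payoffs are continuous and affine in each strategy. Such a game has an equilibrium (Glicksberg 1952). Its payoff vector lies in $T_C(x)^\circ=N(x)$, so it is a local equilibrium for $\Pi$.

Suppose there is no convex trap. Then every tight plate has dimension at least two and, by Lemma 4(a,b), has an exit. Include in $P$ a point with an exit for each tight plate, and a boundary point with $L(p)\ne L_M$ for each loose plate.

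Each set $L(p)\setminus N(p)$ with $\dim L(p)\geq2$ is polygonally connected. This is clear if $N(p)\cap L(p)=\{0\}$. Otherwise it is star-shaped about $-w$, for any nonzero $w\in N(p)\cap L(p)$. So, for arbitrary $v_p\in L(p)\setminus N(p)$, we can apply Lemma 9 to every loose plate and every tight plate with $k\ge3$, using paths that avoid $N(p)$. Nonrigid tight planar plates are treated as before.

For a rigid planar plate, we apply Lemma 10 with angular paths avoiding $N(p)$. Index $0$ is available at every corner, since two opposite directions cannot both be in $N(p)$. At a reflex corner $N(p)\cap L(p)=\{0\}$, so every index is available. If there is no reflex corner, the left side of (1) is positive and $\chi(M)=1$. An exit then lies in $T_c^\circ\setminus N(p)$ for some corner $c$, and gives index $1$. Prefix each angular path with a path from $v_p$ that avoids $N(p)$.

We obtain a good continuous $f$ on $\Pi\setminus P$. Near each vertex it has the form
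$$f=v_p+\sum_j\big(\alpha_j(\lambda_j)-v_p\big)+o(1).$$
The finitely many paths $\alpha_j$ start at $v_p$ and avoid $N(p)$. The functions $\lambda_j$ are continuous on a punctured neighborhood of $p$, and at most one is nonzero at any point. Define, on a unit cube,
$$A_p(t)=v_p+\sum_j\Big(\alpha_j\big(\max\{0,\ t_j-\max_{l\ne j}t_l\}\big)-v_p\Big),$$
where an empty maximum is zero. This map avoids $N(p)$.

Extend all the $\lambda_j$ to $\Pi\setminus P$ by cutoffs, and collect them, over all vertices, into a map $z$ to a cube $Q$. Regard each $A_p$ as a map on $Q$. Choose bump functions $b_p$ with disjoint supports, equal to $1$ near $p$. The function $e=f-\sum_p b_p\,(A_p\circ z)$ extends continuously by zero to $P$. So
$$h(x,t)=e(x)+\sum_p b_p(x)A_p(t)$$
is continuous on $\Pi\times Q$. It satisfies $h(x,z(x))=f(x)$ off $P$, and $h(p,t)\notin N(p)$ for all $p\in P$ and $t\in Q$.

Player 2 chooses $(y,t)$ in the compact set $\operatorname{graph}(z)\cup(P\times Q)$, and Player 3 chooses $t'\in Q$. The three payoffs are
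$$h(y,t')\cdot x,\qquad 2y\cdot x-|y|^2,\qquad -|t'-t|^2 .$$
Any further players are dummies. In a local equilibrium, $y=x$ almost surely and $t'$ is the constant $\mathrm E[t]$. The payoff vector is then $f(x)$ if $x\notin P$, and $h(x,t')$ if $x\in P$. Neither lies in $N(x)$, a contradiction. □

The construction needs only that every tight plate has dimension at least two and has an exit. The nonconvex classes of Section 4 have exits at the cusp and at the contact points. They therefore guarantee a local equilibrium with two players, but not with three.

## 9 Parametric Classes and Finite Games

The games constructed so far give the opponents infinitely many actions. For common parametric classes, finitely many suffice, and nonexistence survives perturbation of the payoffs.

**Theorem 14.** *In each case below there is, for some $m$, a nonempty open set of $d\times m$ bimatrix games with no local equilibrium.*

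*(a) $\Pi$ has no flat point. This holds whenever $\Pi$ is an analytic image of a polytope whose dimension is less than that of the affine hull of $\Pi$. In particular, it holds for product distributions on two factors, each with at least two actions.*

*(b) $\Pi$ consists of the mixtures of $s$ discrete Gaussians $p_\mu(a)\propto e^{-(a-\mu)^2/2\sigma^2}$ on $\{1,\dots,d\}$, where $d>2s$, the width $\sigma$ is fixed, the weights are free, and the means range over a nondegenerate compact interval. Here the conclusion holds even when locality is measured in the weights and means.*

**Proof.** In each case we apply Lemma 8 with $P=\emptyset$ and all strata slack.

In (a), take $S_x=N(x)$. Slackness was shown after Lemma 8. If an analytic image of a polytope has a flat point $x$, the identity theorem places the whole image in $x+L(x)$. The image then has the dimension of its affine hull, contrary to the hypothesis. For product distributions on factors of sizes $a,b\geq2$, the two dimensions are $a+b-2<ab-1$.

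In (b), let $\phi$ be the parametrization, and let $S$ consist of the pairs $(\phi(\theta),v)$ such that $\theta$ locally maximizes $v\cdot\phi$. Stratifying $\phi$ by submersions puts each $S_x$ in the normal space of its stratum. That space has dimension at least $d-(2s-1)\ge2$.

Any $d$ distinct vectors $p_\mu$ are linearly independent, since they form a Vandermonde matrix with rescaled rows and columns. So $x$ determines the means that carry positive weight. Fix one of them, $\mu$. Then $S_x$ lies in the convex cone $K$ of vectors $v$ for which $\mu$ locally maximizes $v\cdot p_\mu$. If $\pm v\in K$, this function is locally constant, and independence makes $v$ a multiple of $(1,\dots,1)$. Thus $K$ contains no plane, and every stratum is slack.

In both cases we get a continuous $f$ whose graph has distance $\eta>0$ from $\overline S$. Choose $\delta>0$ so that $|x-y|\le2\delta$ implies $|f(x)-f(y)|<\eta/2$, and take a $\delta$-net $y_1,\dots,y_m$ of $\Pi$. Let Player 2's action $j$ give the two players $f(y_j)\cdot x$ and $2y_j\cdot x-|y_j|^2$.

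Perturb the matrix entries by less than $\min\{\delta^2,\eta/(2\sqrt d)\}$. Every pure best response $j$ to $x$ still satisfies $|x-y_j|^2\le3\delta^2$. Hence every mixed best response induces a payoff vector at distance less than $\eta$ from $f(x)$. No such vector lies in $S_x$. □

## References

Ben-El-Mechaiekh H. and Kryszewski W. (1997). Equilibria of set-valued maps on nonconvex domains. *Transactions of the American Mathematical Society*, 349:4159–4179.

Bowling M. and Veloso M. (2004). Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22:353–384.

Cellina A. (1969). Approximation of set valued functions and fixed point theorems. *Annali di Matematica Pura ed Applicata*, 82:17–24.

Cornet B. and Czarnecki M.-O. (2000). Necessary and sufficient conditions for the existence of (generalized) equilibria on a compact epi-Lipschitzian domain. *Communications on Applied Nonlinear Analysis*, 7:21–53.

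Cornet B. and Czarnecki M.-O. (2001). Existence of generalized equilibria. *Nonlinear Analysis*, 44:555–574.

van den Dries L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries L. and Miller C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540.

Farnia F. and Ozdaglar A. (2020). GANs may have no Nash equilibria. arXiv:2002.09124.

Glicksberg I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174.

Jin C., Netrapalli P., and Jordan M.I. (2020). What is local optimality in nonconvex-nonconcave minimax optimization? In *Proceedings of the 37th International Conference on Machine Learning*.

Kearns M., Mansour Y., Ng A.Y., and Singh S. (n.d.). Game theory with restricted strategies. Draft manuscript.

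Morse M. (1929). Singular points of vector fields under general boundary conditions. *American Journal of Mathematics*, 51:165–178.

Ratliff L.J., Burden S.A., and Sastry S.S. (2014). On the characterization of local Nash equilibria in continuous games. arXiv:1411.2168.

von Stengel B. and Koller D. (1997). Team-maxmin equilibria. *Games and Economic Behavior*, 21:309–321.

Valentine F.A. (1964). *Convex Sets*. McGraw-Hill.
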